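# When Do Self-Guided Client Curricula Match an Expert in Federated Regression?

Claude

*Autonomous unpublished manuscript*

## Abstract

A client curriculum in federated learning favors clients with low loss. Without a pretrained expert, these losses come from the model being trained, which may reinforce its own errors. We study this feedback in regression where all clients share one regression function, each holds $n$ examples, and each has its own unknown noise level. The threshold is $n=3$.

For $n\ge3$, any finite model class containing the truth, and noise that is i.i.d. and symmetric within each client, an exhaustive comparison of client losses adapts to all noise levels at once. The error is measured relative to each client's noise and truncated per client. For bounded finite classes, Gaussian noise and fresh i.i.d. cohorts, inverse-loss reweighting with an exact least-squares solver reaches this rate up to logarithms, without convexity.

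For bounded linear models with Gaussian noise above a known floor, a leverage-controlled curriculum comes within $(1+\eta)\,n/(n-2)$ of the known-variance risk in every direction, for any $\eta\in(0,1]$. The design is arbitrary, and the benchmark omits at most $d\cdot\mathrm{polylog}$ clients in dimension $d$, for fixed $\eta$. No estimator improves the factor $n/(n-2)$, and for $n\le2$ no constant factor is possible.

## 1. Introduction

Curriculum learning gives priority to easy training material [1], so it needs a judge of what is easy. In centralized training the judge is often a pretrained expert. Federated learning (FL) rarely has one, because nobody holds the pooled data.

Vahidian et al. [2] let the global model act as the judge. They also noted that differences in sensor quality make entire clients easy or hard, and scored each client by the inverse of its loss. In their experiments the self-guided curriculum catches up with an expert-guided one. Their convergence analysis represents the curriculum as a prescribed gradient bias, which leaves open whether the scores can be trusted.

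There is reason for doubt. A client may have low loss because its labels are accurate, or because its noise happens to agree with the current error of the model. Favoring the second kind reproduces that error. A client with fewer examples than parameters generally cannot tell the two cases apart.

**Contributions:** We analyze this feedback for squared loss and a shared regression function, and answer four questions.

**Q1:** *Can client losses replace knowledge of the noise levels, whatever the model class?*

**Q2:** *Does inverse-loss reweighting converge from an arbitrary start when the class is nonconvex?*

**Q3:** *How close does the self-guided model get to the expert-guided one?*

**Q4:** *How much data must each client own?*

Our findings are the following.

- Three examples per client suffice for every finite class and all symmetric noise laws, with no moment assumptions. The estimator is exhaustive and the error is truncated per client (Section 3.1).
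- For bounded finite classes, Gaussian noise and fresh i.i.d. cohorts, polylogarithmically many exact weighted least-squares fits reach the same rate up to logarithms (Section 3.2).
- For bounded linear models with Gaussian noise above a known floor, not knowing the noise levels costs each client about two of its $n$ examples. This holds in every direction, against a benchmark that may omit a number of clients nearly linear in the dimension (Section 3.3).
- The factor $n/(n-2)$ is optimal, and two examples per client permit no constant factor (Section 3.4).

The factor $n/(n-2)$ is familiar from fixed-dimensional asymptotics for the Neyman–Scott problem [3–7]. The closest finite-sample results concern the estimation of a mean [8, 9]. Section C of the **Supplementary Document** gives a fuller comparison.

## 2. Curriculum Components

There are $M$ clients and $N=Mn$ examples. Client $m$ holds $n$ inputs $X_m$ and labels
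$$y_m=f^*(X_m)+e_m\in\mathbb R^n .$$
The noise vectors are independent. Except in Section 3.2, the inputs are fixed and may differ arbitrarily across clients. No input needs to be repeated. With $|\cdot|$ the Euclidean norm, the loss and the error of a model $f$ at client $m$ are
$$L_m(f)=|y_m-f(X_m)|^2,\qquad D_m(f)=|f(X_m)-f^*(X_m)|^2 .$$
*Gaussian noise* means $e_m\sim\mathcal N(0,\sigma_m^2I_n)$ with $\sigma_m$ unknown.

**The scoring function:** As in [2], a client's score is its inverse loss. *Self-guided* scoring evaluates the current global model. *Expert-guided* scoring evaluates $f^*$. Under Gaussian noise we also compare with the *oracle*, which knows the variances and minimizes $\sum_m L_m(f)/\sigma_m^2$.

**The pacing function:** A floor is added to every loss before it is inverted. A high floor treats clients alike, and lowering it lets the easy clients pull ahead.

**The order:** Easy clients take precedence through their aggregation weights. This is a soft version of the ranked selection in [2].

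A first-order calculation explains the threshold. Let $v$ be the model's error at a client, and let the noise $e$ be uniform on a sphere. Then
$$\frac{\mathbb E\,[\,e/|e-v|^2\,]}{\mathbb E\,[\,1/|e-v|^2\,]}=\frac2n\,v+o(|v|).$$
The reweighted noise therefore returns a fraction $2/n$ of the error to the next round. This is a contraction exactly when $n\ge3$.

Throughout, $\eta\in(0,1]$ is an accuracy parameter and $\varepsilon=c\eta$, where $c>0$ is a sufficiently small absolute constant. The letter $C$ denotes absolute constants that do not depend on $c$ and may change from line to line.

## 3. Theoretical Analysis and Convergence Guarantees

### 3.1. Effect of the model class and the noise law

Set $\lambda=n^2/\varepsilon^2$. To compare two models, we score each client under both:
$$Q_m(f,g)=L_m(f)+L_m(g)+(2\lambda-1)|f(X_m)-g(X_m)|^2,$$
$$\Psi(f,g)=\sum_m\frac{L_m(f)-L_m(g)}{Q_m(f,g)},\qquad \rho(f,g)=\sum_m\frac{|f(X_m)-g(X_m)|^2}{Q_m(f,g)},$$
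with $0/0=0$. Say that $g$ *beats* $f$ if $\Psi(g,f)\le0$. Given a class $\mathcal F$, let $r(f)$ be the largest $\rho(f,g)$ among the $g\in\mathcal F$ that beat $f$. Let $\hat f$ minimize $r$ over $\mathcal F$.

**Theorem 1.** *Assume that*

- *$n\ge3$, the class $\mathcal F$ is finite, and $f^*\in\mathcal F$;*
- *conditionally on $|e_m|$, the vector $e_m$ has mean zero and covariance $|e_m|^2I_n/n$.*

*(a) With probability at least $1-\delta$,*
$$\sum_m\frac{D_m(\hat f)}{L_m(f^*)+\lambda D_m(\hat f)}\le(1+\eta)\frac{8n}{(n-2)^2}\log\frac{|\mathcal F|}{\delta}.$$
*(b) If the noise is Gaussian, then with probability at least $1-2\delta$,*
$$\sum_m\min\Big\{\frac{D_m(\hat f)}{\sigma_m^2},\frac{\varepsilon^4}{n}\Big\}\le(1+\eta)\frac{n}{n-2}\cdot8\log\frac{|\mathcal F|}{\delta}.$$

Part (a) measures each client's error against the loss that the expert would report there. Part (b) should be compared with the standard bound $\sum_mD_m/\sigma_m^2\le8\log(|\mathcal F|/\delta)$ for the oracle. For fixed $n$ and $\eta$, the truncation affects only $O(\log(|\mathcal F|/\delta))$ clients. Neither bound depends on $M$ or on the range of the noise levels. The class may consist of all networks of a given architecture with finite-precision weights.

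The noise assumption holds whenever the coordinates of $e_m$ are i.i.d. and symmetric, by invariance under sign changes and permutations. The law may be heavy-tailed and may differ from client to client.

Symmetry can be dropped at the price of one example. Subtract the client's mean from its labels and from its predictions. For any i.i.d. noise, exchangeability gives the assumption on the $(n-1)$-dimensional space of centered vectors. Part (a) then holds for $n\ge4$, with $n-1$ in place of $n$ and with centered errors and losses.

### 3.2. Effect of nonconvexity

The next procedure uses the model class only through weighted least-squares training.

> **Algorithm 1: Inverse-loss client curriculum**
>
> **Input:** floor $\tau\in(0,1]$, cohort size $K$, any $F_0\in\mathcal F$. Set $\alpha=1$ if $n\ge5$ and $\alpha=1/3$ if $n\in\{3,4\}$.
>
> **In round** $t=1,2,\dots$:
> 1. Draw $K$ new clients. Each reports $w_m=1/(L_m(F_{t-1})+n\tau)$.
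> 2. Let $F_t$ minimize $\sum_mw_mL_m(F)$ over $F\in(1-\alpha)F_{t-1}+\alpha\mathcal F$.

Step 2 is a weighted regression over $\mathcal F$ with labels $(y_m-(1-\alpha)F_{t-1}(X_m))/\alpha$. For $n\ge5$ it is plain retraining. For $n\in\{3,4\}$ the output is an average of members of $\mathcal F$.

**Theorem 2.** *Assume that*

- *$n\ge3$, and $\mathcal F$ is a finite class of $[-1,1]$-valued functions containing $f^*$;*
- *the pairs $(X_m,\sigma_m)$ are i.i.d. from an arbitrary distribution, and given these the noise is Gaussian.*

*Let $\Lambda_0=\log(e/\tau)$. Then, for a new client with error $D$ and noise level $\sigma$,*
$$\mathbb E\log\Big(1+\frac{D(F_t)}{n(\sigma^2+\tau)}\Big)\le C\Lambda_0e^{-t/(C\Lambda_0)}+\frac{C\Lambda_0^3\log|\mathcal F|}{K}.$$

The first term is $O(\Lambda_0/K)$ after $O(\Lambda_0\log K)$ rounds. Since $\log(1+x)\ge\frac12\min\{x,1\}$, for fixed $n$ this is the per-client rate of Theorem 1(b), up to logarithms and the floor $\tau$. The class need not be convex, and the inputs need no coverage condition.

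### 3.3. Expert-guided and self-guided curricula

We now take $f^*(X_m)=X_m\theta^*$ with $X_m\in\mathbb R^{n\times d}$, and use the same clients in every round. A few clients could then be interpolated, receive enormous weights and trap the iteration. We prevent this by limiting leverage.

Given a lower bound $\sigma_0\in(0,1]$ on the noise levels, set
$$\Lambda=\log\frac{N}{\varepsilon\sigma_0},\quad\gamma=\frac\varepsilon\Lambda,\quad h=\varepsilon^2\gamma^2,\quad\mu=\frac{\varepsilon^2}n,\quad w_0=\frac{\mu h}{4N}.$$
For positive weights $w=(w_1,\dots,w_M)$ define
$$B(w)=\mu I+\sum_mw_mX_m^\top X_m,\qquad\ell_m(w)=w_m\operatorname{tr}\big(X_mB(w)^{-1}X_m^\top\big).$$
The number $\ell_m(w)$ is the *leverage* of client $m$. For a positive vector $L$ of losses, let $W(L)$ be the solution $w$ of
$$w_mL_m+\frac{\ell_m(w)}h+\gamma\log\Big(1+\frac{w_m}{w_0}\Big)=1,\qquad m=1,\dots,M.\tag{1}$$
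The first term alone gives inverse-loss weights. The second caps leverage at $h$, and the third stabilizes the solution. Solving (1) is a smooth convex minimization (Lemma 3).

> **Algorithm 2: Client curriculum with leverage control**
>
> **Input:** $\theta_0=0$ and the pacing function $\tau_t=(1-\varepsilon)^t/w_0$. Let $T$ be the first $t$ with $\tau_t\le\varepsilon^2\sigma_0^2$.
>
> **In round** $t=1,\dots,T$:
> 1. Each client reports $L_m(\theta_{t-1})$. Set $w=W\big((L_m(\theta_{t-1})+\tau_t)_m\big)$.
> 2. Set $\theta_t=B(w)^{-1}\sum_mw_mX_m^\top y_m$.

There are $T=O(\Lambda/\eta)$ rounds, and we take both steps to be computed exactly. Let $\theta_t^E$ be the expert-guided model, obtained when clients report $L_m(\theta^*)$ instead. For a set $S$ of clients put
$$J_S=\sum_{m\notin S}\sigma_m^{-2}X_m^\top X_m .$$
The oracle trained without $S$ has variance $x^\top J_S^+x$ in direction $x$.

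**Theorem 3.** *Assume that*

- *$n\ge3$, $|\theta^*|\le1$, and all rows of all $X_m$ have norm at most $1$;*
- *the noise is Gaussian, with $\sigma_m\ge\sigma_0$ for all $m$.*

*Let $h'=\varepsilon^7/\Lambda^2$. There is a set $S$ of at most $d/h'$ clients, determined by the inputs and the variances, such that for every $x$ in the range of $J_S$,*
$$\mathbb E\langle x,\theta_T-\theta^*\rangle^2\le(1+\eta)\frac n{n-2}\,x^\top J_S^+x,$$
$$\mathbb E\langle x,\theta_T-\theta_T^E\rangle^2\le\Big(\frac4{n(n-2)}+\eta\Big)x^\top J_S^+x.$$
*One can take $S=\emptyset$ if every oracle leverage $\sigma_m^{-2}\operatorname{tr}(X_mJ_\emptyset^+X_m^\top)$ is at most $h'$.*

Leverages sum to at most $d$. When they are comparable, the last condition therefore needs only $M\gtrsim d\Lambda^2$ clients for fixed $\eta$, even if each client has three examples. The Gram matrices may be arbitrarily ill-conditioned.

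The benefit over uniform weighting grows with heterogeneity. If all clients have the same Gram matrix, uniform weights lose to the oracle by the ratio of the arithmetic to the harmonic mean of the $\sigma_m^2$. That ratio is unbounded, whereas $n/(n-2)\le3$.

### 3.4. Effect of the amount of data at each client

**Theorem 4.** *Let $0<\Pi<n/(n-2)$ if $n\ge3$, and let $\Pi$ be any positive number if $n\le2$. There is $a\in(0,1)$ such that the following hold for constant models $f\equiv\theta\in[-1,1]$ and Gaussian noise with variances in $[a,1]$.*

*(a) For all large $M$ and every estimator, some $\theta^*$ and some variances give*
$$\mathbb E(\hat\theta-\theta^*)^2>\Pi\Big(n\sum_m\sigma_m^{-2}\Big)^{-1}.$$
*(b) There is $\delta>0$ such that, for all large $M$, some class of two constants has the following property. For every rule returning a member $\hat f$, some truth in the class and some variances give $\sum_mD_m(\hat f)/\sigma_m^2>8\Pi\log(2/\delta)$ with probability greater than $2\delta$.*

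In these instances every leverage and every summand is $O(1/M)$. The exceptional set of Theorem 3 is then empty and the truncation in Theorem 1(b) is inactive. So the factor $n/(n-2)$ is optimal in both theorems.

## 4. Conclusion

For regression with client-specific Gaussian noise and no dominant clients, the worst-case price of self-guidance is $n/(n-2)$ when $n\ge3$, and it is unbounded when $n\le2$. Three examples also suffice for arbitrary finite classes and symmetric noise, in a truncated error measure.

Our analysis assumes a shared regression function and exact aggregation steps. Algorithm 2 also uses the clients' Gram matrices. We have not treated classification losses, privacy, or the drift caused by local SGD.

# Supplementary Document

Section A collects standard facts, Section B proves the four theorems, and Section C discusses related work.

## A. Preliminary

**(P1) Inverse moments.** Comparing densities gives, for $k\ge3$ and $b\ge0$,
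$$\mathbb E\frac1{\chi^2_k+b}=\frac1{k-2}\,\mathbb E\frac{\chi^2_{k-2}}{\chi^2_{k-2}+b}.$$
Take $k=n$ and $b=\varepsilon^2n\le3\varepsilon^2(n-2)$. By Jensen's inequality,
$$\mathbb E\frac b{\chi_{n-2}^2+b}\le\mathbb E\frac{3\varepsilon^2}{\chi_1^2+3\varepsilon^2}\le3\varepsilon,$$
where the last step bounds the normal density by its maximum. Hence
$$\bar\zeta:=\mathbb E\frac1{\chi_n^2+\varepsilon^2n}\ge\frac{1-3\varepsilon}{n-2}.\tag{2}$$

**(P2) Noncentral chi-square identities** [21]. Let $z\sim\mathcal N(v,\sigma^2I_n)$, and let $\nu$ be Poisson with mean $|v|^2/(2\sigma^2)$. For bounded $\phi$,
$$\mathbb E\phi(|z|^2)=\mathbb E\phi(\sigma^2\chi^2_{n+2\nu}),\qquad\mathbb E\,z\,\phi(|z|^2)=v\,\mathbb E\phi(\sigma^2\chi^2_{n+2+2\nu}).$$

**(P3) Matrix Bernstein inequality** [22]. Let $A_m$ be independent, centered, symmetric random matrices supported on a fixed subspace of dimension at most $N$. If $\|A_m\|\le R$ and $\|\sum_m\mathbb EA_m^2\|\le R$, then
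$$\mathbb P\Big(\Big\|\sum_mA_m\Big\|\ge\varepsilon\Big)\le2Ne^{-\varepsilon^2/(3R)}.$$

**(P4) Products of spheres** [23]. Let $\xi$ be uniform on $(S^{n-1})^M$ with $n\ge3$, and let $F$ be $1$-Lipschitz. Then
$$\mathbb P(|F-\mathbb EF|>r)\le2e^{-r^2/2},\qquad\operatorname{Var}F\le\frac{\mathbb E|\nabla F|^2}{n-1}.$$

**(P5) Information bounds** [24, 25]. Take $M$ i.i.d. observations from a one-parameter location family with smooth positive density and finite Fisher information $\mathcal I$. There is a prior on $[-1,1]$ under which every estimator has mean squared error at least $1/(M\mathcal I+\pi^2)$. The least average error probability for testing $0$ against $u/\sqrt M$ tends to $\mathbb P(\mathcal N(0,1)>u\sqrt{\mathcal I}/2)$.

## B. Convergence Theory

### B.1. General model classes

Fix $f$, and write
$$H_m(f)=\frac{D_m(f)}{L_m(f^*)+\lambda D_m(f)}.$$
Let $\psi_m$ be the $m$th term of $\Psi(f,f^*)$.

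**Lemma 1.** *With $s=(n-2)/2$,*
$$\mathbb E\big[e^{-s\psi_m}\,\big|\,|e_m|\big]\le\exp\Big(-(1-C\varepsilon)\frac{(n-2)^2}{8n}H_m(f)\Big).$$
*Moreover, $2\rho(f,f^*)$ is within a factor $1\pm C\varepsilon$ of $\sum_mH_m(f)$.*

**Proof.** Drop the index and condition on $|e|$. Let $v=f(X)-f^*(X)$, which we may assume is nonzero. Put $R=|e|^2+\lambda|v|^2$ and $z=\langle e,v\rangle/R$. Then
$$Q=2R(1-z),\quad H\le\frac{\varepsilon^2}{n^2},\quad|z|\le\frac\varepsilon{2n},\quad\mathbb Ez=0,\quad\mathbb Ez^2\le\frac Hn .$$
The corresponding term of $\rho$ is $H/(2(1-z))$, which proves the last claim. Also
$$\psi=\frac{H/2-z}{1-z}=\frac{H/2}{1-z}-z-\frac{z^2}{1-z}.$$
Since $\frac12-\frac1n=\frac sn\ge\frac16$, it follows that
$$\mathbb E\psi\ge(1-C\varepsilon)\frac{sH}n,\qquad\mathbb E\psi^2\le(1+C\varepsilon)\frac Hn,\qquad|s\psi|\le C\varepsilon .$$
Therefore
$$\mathbb Ee^{-s\psi}\le1-s\,\mathbb E\psi+(1+C\varepsilon)\frac{s^2}2\mathbb E\psi^2\le1-(1-C\varepsilon)\frac{s^2H}{2n}.\qquad∎$$

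**Proof of Theorem 1.** Let $\mathsf L=\log(|\mathcal F|/\delta)$ and condition on all the norms $|e_m|$. Apply Lemma 1, Markov's inequality and a union bound. With probability at least $1-\delta$, every $f$ that beats $f^*$ satisfies
$$\sum_mH_m(f)\le(1+C\varepsilon)\frac{8n}{(n-2)^2}\mathsf L.\tag{3}$$
One of $\hat f$ and $f^*$ beats the other, so
$$\rho(\hat f,f^*)\le\max\{r(\hat f),r(f^*)\}=r(f^*).$$
By the last claim of Lemma 1, $\hat f$ satisfies (3) with a larger $C$. This proves (a).

For (b), let $\bar H(f)=\sum_m\mathbb EH_m(f)$. The variables $H_m(f)$ are independent and lie in $[0,1/\lambda]$. If $\bar H(f)\ge\mathsf L/n$, Chernoff's bound gives
$$\mathbb P\Big(\sum_mH_m(f)<(1-\varepsilon)\bar H(f)\Big)\le e^{-n^2\bar H(f)/2}\le\frac\delta{|\mathcal F|}.$$
If $\bar H(f)<\mathsf L/n$, it is already below the right side of (3). So with probability at least $1-2\delta$, the quantity $\bar H(\hat f)$ obeys the bound in (3), again with a larger $C$.

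Finally, $H_m$ is increasing in $D_m$, and $\lambda\varepsilon^4/n=\varepsilon^2n$. Hence
$$\mathbb EH_m(f)\ge\bar\zeta\,\min\{D_m(f)/\sigma_m^2,\ \varepsilon^4/n\},$$
and (2) completes the proof. ∎

### B.2. Nonconvex objectives

Fix a client and an error vector $v$ with $D=|v|^2\le4n$. Put
$$s=n(\sigma^2+\tau),\qquad w=\frac1{|e-v|^2+n\tau},\qquad\phi=\log\frac{|e-v|^2+n\tau}{|e|^2+n\tau}.$$

**Lemma 2.** *Taking expectations over $e\sim\mathcal N(0,\sigma^2I_n)$:*

*(a) $\frac13\log(1+D/s)\le\mathbb E\phi\le6\log(1+D/s)$.*

*(b) $|\phi|\le C\Lambda_0$ and $\mathbb E\phi^2\le C\Lambda_0\,\mathbb E\phi$.*

*(c) $\mathbb E\,w\big(|e-(1-\alpha)v|^2-|e-v|^2\big)\le-\mathbb E\phi/(C\Lambda_0)$.*

**Proof.** We may assume $\sigma>0$, by continuity. With $\nu$ as in (P2), let
$$g_k(D)=\mathbb E\,(\sigma^2\chi^2_{k+2\nu}+n\tau)^{-1}.$$
Then $\mathbb Ew=g_n(D)$ and $\mathbb E\,w(e-v)=-g_{n+2}(D)\,v$. The expectation on the right of the identity in (P1) increases with $k$, so
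$$(1-2/n)\,g_n\le g_{n+2}\le g_n .$$
Jensen's inequality gives $g_n\ge1/(s+D)$. In the other direction, $g_n\le1/(n\tau)$, and
$$g_n\le\frac1{\sigma^2}\mathbb E\frac1{n-2+2\nu}\le\min\Big\{\frac3{n\sigma^2},\frac2D\Big\},$$
because $\mathbb E(1+\nu)^{-1}\le1/\mathbb E\nu$. Thus $g_n\le6/(s+D)$.

Now write
$$\phi=-\int_0^1\frac{2\langle e-uv,v\rangle}{|e-uv|^2+n\tau}\,du .$$
Taking expectations gives $\mathbb E\phi=\int_0^Dg_{n+2}(x)\,dx$, which proves (a).

Minkowski's inequality gives
$$(\mathbb E\phi^2)^{1/2}\le\int_0^12\sqrt{D\,g_n(u^2D)}\,du\le C\operatorname{arsinh}\sqrt{D/s}.$$
We have $\operatorname{arsinh}^2\sqrt x\le C\log(1+x)\,(1+\log(1+x))$ and $D/s\le4/\tau$. Also $|\phi|\le2\log(1+2/\sqrt\tau)$ by the triangle inequality. This proves (b).

The left side of (c) equals
$$-\alpha D(2g_{n+2}-\alpha g_n)\le-\alpha\Big(2-\frac4n-\alpha\Big)\frac D{s+D}\le-\frac D{9(s+D)}.$$
Combine this with (a) and with $\log(1+x)\le\frac x{1+x}(1+\log(1+x))$. ∎

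**Proof of Theorem 2.** For a predictor $F$, let $\Phi(F)$ be the population mean of $\phi$. Let $\hat\Phi(F)$ be its mean over the cohort of round $t$. Condition on the earlier rounds, and put $F^\circ=(1-\alpha)F_{t-1}+\alpha f^*$.

Concavity of the logarithm, followed by optimality of $F_t$, gives
$$\hat\Phi(F_t)-\hat\Phi(F_{t-1})\le\frac1K\sum_mw_m\big(L_m(F^\circ)-L_m(F_{t-1})\big).$$
By Lemma 2(c),
$$\mathbb E\hat\Phi(F_t)\le(1-2b)\Phi(F_{t-1}),\qquad b=\frac1{C\Lambda_0}\le\frac14 .$$

Take $u=b/(C\Lambda_0)$. By Lemma 2(b) and $e^{-x}\le1-x+x^2$ for $|x|\le1$, each of the $|\mathcal F|$ candidates $F$ in this round satisfies $\mathbb Ee^{-u\phi}\le e^{-u(1-b)\Phi(F)}$. Hence
$$\mathbb E\exp\big(uK[(1-b)\Phi(F)-\hat\Phi(F)]\big)\le1 .$$
Summing over the candidates and applying Jensen's inequality gives
$$\mathbb E\big[(1-b)\Phi(F_t)-\hat\Phi(F_t)\big]\le\frac{\log|\mathcal F|}{uK}.$$
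It follows that
$$\mathbb E\Phi(F_t)\le(1-b)\,\mathbb E\Phi(F_{t-1})+\frac{2\log|\mathcal F|}{uK}.$$
Iterate from $\Phi(F_0)\le C\Lambda_0$ and apply Lemma 2(a). ∎

### B.3. Linear models

The plan is to show that each iterate's error is an odd Lipschitz function of the noise directions. Concentration then keeps the error small at every client, and this in turn makes the next round a contraction. We begin with the weights.

**Lemma 3.** *For every positive vector $\bar L$, equation (1) has a unique positive solution $\bar w$. Put*
$$\Gamma_m=\bar w_m\bar L_m+\frac{\gamma\bar w_m}{w_0+\bar w_m},\qquad a_m^2=\frac{\bar w_m}{\Gamma_m}.$$

*(a) If a positive vector $w$ makes every left side of (1) at most $1$ for the losses $\bar L$, then $w\le\bar w$.*

*(b) $a_m^2\bar L_m\le1$ and $a_m^2\le2\bar w_m/\gamma$.*

*(c) Let $\beta\le1/10$. Let $L,L'$ be positive vectors whose $m$th coordinates are within $\beta/a_m^2$ of $\bar L_m$. Then $w=W(L)$ and $w'=W(L')$ are within factors $e^{\pm2\beta}$ of $\bar w$, and*
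$$\sum_m\frac{(w_m-w_m')^2}{\bar w_ma_m^2}\le(1+C\beta)\sum_m\bar w_ma_m^2(L_m-L_m')^2 .$$

**Proof.** By the Cauchy–Binet formula, $\det B(e^u)$ is a nonnegative combination of exponentials of linear functions of $u$. So $\log\det B(e^u)$ is convex, and its gradient is $\ell(e^u)$. Equation (1) is the stationarity condition of
$$\frac1h\log\det B(e^u)+\sum_m\Big[\bar L_me^{u_m}-u_m+\gamma\int_{-\infty}^{u_m}\log(1+e^x/w_0)\,dx\Big].$$
This function is strictly convex and coercive, which gives existence and uniqueness.

We use a maximum principle. Suppose $m$ maximizes $w_m/w'_m$ and the maximum is $k\ge1$. Then $B(w)\preceq kB(w')$, so $\ell_m(w)\ge\ell_m(w')$. The other two terms of (1) increase strictly with $w_m$, and (a) follows.

For (b), the first claim is immediate. The second says $\Gamma_m\ge\gamma/2$, which is clear if $\bar w_m\ge w_0$. Otherwise the last two terms of (1) are each at most $1/4$, so $\Gamma_m\ge\bar w_m\bar L_m\ge1/2$.

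For (c), write $w_m=e^{b_m}\bar w_m$ and $w'_m=e^{b'_m}\bar w_m$, and let
$$\varphi_m(b)=e^b\bar w_mL_m+\gamma\log(1+e^b\bar w_m/w_0).$$
Then $\varphi_m'(b)\ge e^{-|b|}(1-\beta)\Gamma_m$. Subtracting the two instances of (1) gives
$$\varphi_m(b_m)-\varphi_m(b_m')+\frac{\ell_m(w)-\ell_m(w')}h=w_m'(L_m'-L_m).\tag{4}$$

First take $L'=\bar L$, and choose $m$ with the largest $|b_m|$. By the maximum principle, the two differences on the left cannot have opposite signs. Hence $(1-e^{-|b_m|})(1-\beta)\le\beta$, which gives $|b_m|\le2\beta$. The same bound holds for $b'$.

For general $L'$, multiply (4) by $b_m-b'_m$ and sum. The leverage terms contribute a nonnegative amount, by convexity. Therefore
$$(1-\beta)e^{-2\beta}\sum_m\Gamma_m(b_m-b_m')^2\le e^{2\beta}\sum_m\bar w_m|L_m-L_m'|\,|b_m-b_m'| .$$
Apply Cauchy–Schwarz and $|w_m-w'_m|\le e^{2\beta}\bar w_m|b_m-b'_m|$. ∎

**Conditioning.** Until the final proof of this subsection, condition on all the norms $|e_m|$. Then $e_m=|e_m|\xi_m$, with $\xi$ uniform on $(S^{n-1})^M$. The following expert quantities are now deterministic:
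$$w^t=W\big((|e_m|^2+\tau_t)_m\big),\qquad B_t=B(w^t),\qquad\|u\|_t^2=u^\top B_tu .$$
By Lemma 3(c), consecutive vectors $w^t$ differ by factors within $e^{\pm2\varepsilon}$. For all vectors $u$ and $b_m$ we have the dual inequalities
$$\sum_mw^t_m|X_mu|^2\le\|u\|_t^2,\qquad\Big\|B_t^{-1}\sum_m\sqrt{w_m^t}\,X_m^\top b_m\Big\|_t^2\le\sum_m|b_m|^2.\tag{5}$$

Replace $\theta^*$ by $s\theta^*$, where $s$ is an independent uniform sign. Write $p=(\xi,s)$ and
$$\operatorname{dist}(p,p')=|\xi-\xi'|+\sqrt\mu\,|s-s'| .$$
The errors $Z_t=\theta_t-s\theta^*$ and $U_t=\theta^E_t-s\theta^*$ are odd functions of $p$. The random sign therefore does not change their second moments, or those of $Y_t=Z_t-U_t$. Explicitly,
$$B_tU_t=\sum_mw_m^tX_m^\top e_m-\mu s\theta^*.\tag{6}$$
Since $w_m^t|e_m|^2\le1$, (5) shows that $U_t$ is $1$-Lipschitz into $\|\cdot\|_t$.

Call a number *moderate* if it is at most $e^{C\Lambda}$. Call a probability *negligible* if it is at most $e^{C\Lambda-\Lambda/(C\varepsilon)}$. The numbers $N$ and $T$, and the reciprocals of $\varepsilon,\sigma_0,\mu,h,w_0,\tau_T$, are moderate. For small $c$, a negligible probability times a moderate number is at most $\varepsilon^2/n$.

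**Lemma 4.** *Let $\mathcal A$ be open and invariant under $p\mapsto-p$. Let $F:\mathcal A\to\mathbb R$ be odd and $1$-Lipschitz. Then*
$$\mathbb P(\mathcal A\cap\{|F|>1+r\})\le2e^{-r^2/2}.$$
*If the local Lipschitz constant of $F$ in $\xi$ is at most $g$ on $\mathcal A$, then*
$$\mathbb E[F^2\mathbf 1_{\mathcal A}]\le\mu+\frac{g^2+\mathbb P(\mathcal A^c)}{n-1}.$$

**Proof.** Extend $F$ to a $1$-Lipschitz function on the whole space and take its odd part, which still agrees with $F$ on $\mathcal A$. Then
$$|\mathbb E_\xi F(\xi,s)|=\tfrac12\big|\mathbb E_\xi[F(\xi,1)-F(\xi,-1)]\big|\le\sqrt\mu\le1 .$$
Apply (P4) for each value of $s$. ∎

Let $\mathcal A_0$ be the event that, for all $t\le T$ and all $u\ne0$,
$$\Big|\sum_mw_m^t\Big(\langle\xi_m,X_mu\rangle^2-\frac1n|X_mu|^2\Big)\Big|<\varepsilon\|u\|_t^2.\tag{7}$$
This event is open and symmetric. To bound its complement, put $P_m=\sqrt{w^t_m}\,X_mB_t^{-1/2}$ and $A_m=P_m^\top(\xi_m\xi_m^\top-I/n)P_m$. Since $\|P_m\|^2\le\ell_m(w^t)\le h$, we have $\|A_m\|\le h$ and
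$$\sum_m\mathbb EA_m^2\preceq h\sum_mP_m^\top P_m\preceq hI .$$
By (P3) and a union bound over $t$, the probability of $\mathcal A_0^c$ is negligible.

**Lemma 5.** *There are open symmetric sets $\mathcal A_0\supseteq\dots\supseteq\mathcal A_T$, with $\mathbb P(\mathcal A_T^c)$ negligible, such that on $\mathcal A_t$:*

*(a) $w_m^t|X_mZ_t|^2<\varepsilon^2\gamma$ for every $m$.*

*(b) $Z_t$ is $8$-Lipschitz into $\|\cdot\|_t$.*

*(c) If $t\ge1$, and primes denote values at a second point $p'\in\mathcal A_t$, then*
$$\|Y_t-Y_t'\|_t\le\Big(\frac2n+C\varepsilon\Big)\|Z_{t-1}-Z_{t-1}'\|_{t-1}+C\varepsilon\operatorname{dist}(p,p').$$

**Proof.** For $t=0$ we have $Z_0=-s\theta^*$ and $w_m^0\le w_0$. Then (a) holds because $nw_0<\varepsilon^2\gamma$, and (b) holds because $\|\theta^*\|_0^2\le2\mu$.

Now let $t\ge1$ and $p,p'\in\mathcal A_{t-1}$. Use the notation of Lemma 3 with $\bar w=w^t$, and put $v_m=X_mZ_{t-1}$. Lemma 3(b) and the induction hypothesis give
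$$a_m|e_m|\le1,\qquad a_m|v_m|\le2\varepsilon .$$
So Lemma 3(c) applies with $\beta=5\varepsilon$ to the weights $w,w'$ chosen by the algorithm at $p,p'$. Also, (5) and (7) show that whenever $a_m|z_m|\le2\varepsilon$ for all $m$,
$$\sum_mw_m^ta_m^2\langle e_m-z_m,X_mu\rangle^2\le\kappa^2\|u\|_t^2,\qquad\kappa^2=\frac1n+C\varepsilon.\tag{8}$$

*Step 1: the change in the weights.* Since $|e_m|=|e_m'|$, the two reported losses differ by
$$-2\Big\langle e_m-\frac{v_m+v_m'}2,\ v_m-v_m'\Big\rangle-2\langle e_m-e_m',v_m'\rangle .$$
Lemma 3(c) and (8) give
$$\Omega:=\Big(\sum_m\frac{(w_m-w_m')^2}{w_m^ta_m^2}\Big)^{1/2}\le(1+C\varepsilon)\,2\kappa\|Z_{t-1}-Z_{t-1}'\|_t+C\varepsilon|\xi-\xi'|.\tag{9}$$

*Step 2: a clipped update.* Let $\pi_m$ be the projection onto the ball of radius $\varepsilon\sqrt{\gamma/w_m^t}$ in $\mathbb R^n$. On $\mathcal A_{t-1}$, define $\tilde Z$ by
$$B_t(\tilde Z-U_t)=\sum_m(w_m-w_m^t)X_m^\top\big(e_m-\pi_m(X_m\tilde Z)\big).\tag{10}$$
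By (5), this is the fixed-point equation of a $C\varepsilon$-contraction. Its solution is unique, and hence odd in $p$. If no projection is active, (10) becomes
$$B(w)\tilde Z=\sum_mw_mX_m^\top e_m-\mu s\theta^*,$$
so in that case $\tilde Z=Z_t$.

Put $\tilde Y=\tilde Z-U_t$ and $z_m=\pi_m(X_m\tilde Z)$. Subtracting the two instances of (10) gives
$$B_t(\tilde Y-\tilde Y')=\sum_m(w_m-w_m')X_m^\top(e_m-z_m)+\sum_m(w_m'-w_m^t)X_m^\top(e_m-e_m'-z_m+z_m').$$
Pair both sides with a vector $u$. Cauchy–Schwarz and (8) bound the first sum by $\kappa\Omega\|u\|_t$. Inequality (5) bounds the second by
$$C\varepsilon\big(|\xi-\xi'|+\|\tilde Z-\tilde Z'\|_t\big)\|u\|_t .$$
Insert (9) and $\|\tilde Z-\tilde Z'\|_t\le\|\tilde Y-\tilde Y'\|_t+\operatorname{dist}(p,p')$, and absorb the term $C\varepsilon\|\tilde Y-\tilde Y'\|_t$. Since $2\kappa^2=2/n+C\varepsilon$, this proves the inequality in (c) for $\tilde Y$ on all of $\mathcal A_{t-1}$.

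For small $c$ we have $2/n+C\varepsilon\le3/4$. The Lipschitz constant of $\tilde Z$ is therefore at most $\frac34\cdot8+1+C\varepsilon\le8$.

*Step 3: clipping is rarely active.* For each nonzero input row $x$, apply Lemma 4 to
$$\frac{\langle x,\tilde Z\rangle}{8\,(x^\top B_t^{-1}x)^{1/2}},\qquad\text{with } r=\frac1{10\sqrt\gamma}.$$
Outside a subset of $\mathcal A_{t-1}$ of probability at most $2Ne^{-1/(200\gamma)}$, every client satisfies
$$w_m^t|X_m\tilde Z|^2\le64(1+r)^2\,\ell_m(w^t)\le64(1+r)^2h<\varepsilon^2\gamma .$$
Let $\mathcal A_t$ be the subset of $\mathcal A_{t-1}$ on which $w_m^t|X_m\tilde Z|^2<\varepsilon^2\gamma$ for all $m$. It is open and symmetric, and $\tilde Z=Z_t$ on it. So (a)–(c) hold. The total probability removed over all rounds is negligible. ∎

**Lemma 6.** *Let $V=x^\top B_T^{-1}x/n$. Conditionally on the norms $|e_m|$,*
$$\mathbb E\langle x,U_T\rangle^2\le V,\qquad\mathbb E\langle x,Y_T\rangle^2\le\Big(\frac2{n-2}+C\varepsilon\Big)^2V .$$

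**Proof.** Let $u=B_T^{-1}x$. By (6), $w_m^T|e_m|^2\le1$ and $\mu\le1/n$,
$$\mathbb E\langle x,U_T\rangle^2\le\frac1n\sum_mw_m^T|X_mu|^2+\mu^2|u|^2\le V .$$

For the second bound we track local Lipschitz constants in $\xi$ at a point of $\mathcal A_T$. A tangent vector satisfies $\dot\xi_m\perp\xi_m$. By (6) and (7), for every $u$,
$$\langle u,B_t\dot U_t\rangle^2\le|\dot\xi|^2\sum_mw_m^t\big(|X_mu|^2-\langle\xi_m,X_mu\rangle^2\big)\le\Big(1-\frac1n+\varepsilon\Big)|\dot\xi|^2\|u\|_t^2 .$$
Thus $U_t$ has local constant at most $\sqrt{1-1/n+\varepsilon}$, and $Z_0$ has local constant $0$. Use $Z_t=U_t+Y_t$ in Lemma 5(c) and sum the geometric series. The local constant of $Y_T$ is at most
$$\frac2{n-2}\sqrt{1-\frac1n}+C\varepsilon .$$
Also, $Y_T$ is $9$-Lipschitz on $\mathcal A_T$. Apply Lemma 4 to $\langle x,Y_T\rangle/(9\sqrt{nV})$. Since $\mu=\varepsilon^2/n$ and $\mathbb P(\mathcal A_T^c)\le\varepsilon^2/n$, this gives the claimed bound for $\mathbb E[\langle x,Y_T\rangle^2\mathbf 1_{\mathcal A_T}]$.

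It remains to control $\mathcal A_T^c$. With $r_m=y_m-X_m\theta_{t-1}$,
$$\theta_t=\big(I-\mu B(w)^{-1}\big)\theta_{t-1}+B(w)^{-1}\sum_mw_mX_m^\top r_m ,\qquad w_m|r_m|^2\le1 .$$
Hence $|\theta_T|\le T\sqrt{M/\mu}$ always. Likewise $|\theta_T^E|\le1+\sqrt{M/\mu}$. Since $nV\ge|x|^2/(1+N/\tau_T)$, the ratio $\langle x,Y_T\rangle^2/V$ is always moderate. The event $\mathcal A_T^c$ therefore contributes at most $\varepsilon^2V$. ∎

**Proof of Theorem 3.** By Lemma 6 and the triangle inequality, the conditional second moment of $\langle x,Z_T\rangle$ is at most $(\frac n{n-2}+C\varepsilon)^2V$. Both claims will follow from
$$\mathbb EV\le(1+C\varepsilon)\frac{n-2}n\,x^\top J_S^+x,\tag{11}$$
where the expectation is now over the norms $|e_m|$.

We first construct $S$. Minimize $\log\det B(e^u)-h'\sum_mu_m$ subject to $e^{u_m}\le\bar\zeta/\sigma_m^2$. Let $\hat w=e^u$ be a minimizer, and let $S$ be the set of slack constraints. The optimality conditions give $\ell_m(\hat w)\le h'$, with equality on $S$. Leverages sum to at most $d$, so $|S|\le d/h'$.

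If all oracle leverages are at most $h'$, take instead $\hat w_m=\bar\zeta/\sigma_m^2$ and $S=\emptyset$. In both cases,
$$\ell_m(\hat w)\le h'=\varepsilon^3h,\qquad\hat B:=B(\hat w)\succeq\bar\zeta J_S .$$

Let
$$\omega_m=\frac1{\bar\zeta\,(|e_m|^2/\sigma_m^2+\varepsilon^2n)}.$$
These variables are independent, have mean one, and lie in $(0,2/\varepsilon^2]$. Apply (P3) with $R=2\varepsilon h$ to the matrices $(\omega_m-1)\hat w_m\hat B^{-1/2}X_m^\top X_m\hat B^{-1/2}$. Except with negligible probability,
$$B\big((\omega_m\hat w_m)_m\big)\succeq(1-\varepsilon)\hat B .$$

On this event, insert $w_m=(1-C_1\varepsilon)\omega_m\hat w_m$ into (1), with losses $|e_m|^2+\tau_T$. The three terms are bounded as follows.

- The first is at most $1-C_1\varepsilon$, because $\tau_T\le\varepsilon^2n\sigma_m^2$.
- The second is at most $\omega_mh'/((1-\varepsilon)h)\le4\varepsilon$.
- The third is at most $\gamma\log(1+1/(\tau_Tw_0))\le C\varepsilon$.

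For a large enough absolute constant $C_1$, Lemma 3(a) gives $w^T\ge w$. Hence $B_T\succeq(1-C\varepsilon)\bar\zeta J_S$. By (2), $V$ obeys the bound in (11) on this event.

Off the event, $V\le|x|^2/(n\mu)$, while $x^\top J_S^+x\ge\sigma_0^2|x|^2/N$. Their ratio is moderate, so (11) follows. ∎

### B.4. Lower bounds

Draw a variance $\upsilon$ uniformly from $[a,1]$, and then draw $z\sim\mathcal N(0,\upsilon I_n)$. Let $\mathcal I$ be the Fisher information about $\theta$ in the observation $\theta\mathbf 1+z$, with $\upsilon$ hidden. Put
$$\mathcal J=n\,\mathbb E\upsilon^{-1}=\frac{n\log(1/a)}{1-a}.$$

**Lemma 7.** *$\displaystyle\limsup_{a\to0}\ \mathcal I/\mathcal J\le\max\{n-2,0\}/n$.*

**Proof.** The score is $\langle\mathbf 1,z\rangle\,\mathbb E[\upsilon^{-1}\mid z]$. By rotation invariance,
$$\mathcal I=\mathbb E\big[|z|^2\,\mathbb E[\upsilon^{-1}\mid z]^2\big]=\mathbb E\big[\upsilon^{-1}\,\mathbb E[\,|z|^2/\upsilon\mid z\,]\big].$$
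Given $z$, the variable $u=|z|^2/\upsilon$ has density proportional to $u^{n/2-2}e^{-u/2}$ on $[|z|^2,|z|^2/a]$. Removing the upper endpoint increases its mean. That mean is therefore at most $G(|z|^2)$, where
$$G(s)=\frac{\int_s^\infty u^{n/2-1}e^{-u/2}\,du}{\int_s^\infty u^{n/2-2}e^{-u/2}\,du}.$$
The function $G$ is increasing and grows at most linearly. As $s\to0$, it tends to $n-2$ if $n\ge3$. It tends to $0$ if $n\le2$, because the denominator diverges.

By dominated convergence, $\mathbb EG(\upsilon\chi_n^2)\to\max\{n-2,0\}$ as $\upsilon\to0$. The claim now follows from
$$\mathcal I\le\frac1{1-a}\int_a^1\mathbb EG(\upsilon\chi_n^2)\,\frac{d\upsilon}\upsilon .\qquad∎$$

**Proof of Theorem 4.** By Lemma 7, choose $a$ and $\Pi'$ with $\Pi<\Pi'<\mathcal J/\mathcal I$. Draw the client variances independently and uniformly from $[a,1]$. The clients are then i.i.d. observations from the location family above.

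(a) By (P5), the mean squared error, averaged over $\theta^*$ and the variances, is at least $1/(M\mathcal I+\pi^2)$. By the law of large numbers and bounded convergence, the average of $(n\sum_m\sigma_m^{-2})^{-1}$ is $(1+o(1))/(M\mathcal J)$. For large $M$ the first average exceeds $\Pi$ times the second. Some instance therefore satisfies (a).

(b) Take the constants $0$ and $u/\sqrt M$, where $u^2=8\Pi'\log(2/\delta)/\mathcal J$. By (P5), the least average probability of returning the wrong constant tends to
$$\mathbb P\big(\mathcal N(0,1)>u\sqrt{\mathcal I}/2\big)=\delta^{\,\Pi'\mathcal I/\mathcal J+o(1)}\qquad(\delta\to0).$$
Fix $\delta$ small enough that this exceeds $3\delta$. For the wrong constant, $\sum_mD_m/\sigma_m^2$ converges in probability to $u^2\mathcal J=8\Pi'\log(2/\delta)$. So for large $M$ the event in (b) has average probability greater than $2\delta$, and some instance attains this. ∎

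## C. Related Work

Weighting groups by their inverse residual sums of squares goes back to Bartlett [3] and to Neyman and Scott [4]. The loss of two observations per group already appears in that literature on estimating a common mean. Carroll and Cline [5], Chen and Shao [6], and Hooper [7] study estimated and iterated weights in regression, with fixed dimension and a growing number of groups. Neither inverse-loss weighting nor the number $n-2$ originates here. Our contribution is the finite-sample theory for general classes and for arbitrary high-dimensional designs.

For mean estimation from spherical Gaussians with unknown variances, Chierichetti et al. [8] nearly attain the known-variance rate when each observation has logarithmically many coordinates. Compton and Valiant [9] need only two coordinates, at a polylogarithmic cost. Their setting corresponds to $X_m=I_n$. Diakonikolas et al. [10] treat unknown covariances by iterative refinement. Compton and Schramm [11] study linear regression with a separate unknown variance for each example.

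In curriculum theory, Weinshall and Amir [12] define difficulty through the loss of the optimal model, as our expert does. Xu and Tewari [13] and Cohen et al. [14] compare adaptive and oracle curricula when the learner chooses which tasks to sample. Hanneke and Kpotufe [15] show that, in multitask classification, an unknown ranking of the sources can prevent adaptation.

Several tools are borrowed. Selection by pairwise tests follows Birgé [16], and bounded antisymmetric comparisons are used in $\rho$-estimation [17]. Reducing leverage by downweighting a few rows follows Cohen et al. [18]. A decreasing floor is standard in iteratively reweighted least squares [19]. The mixture in Lemma 7 is a truncation of Stein's harmonic density $|z|^{2-n}$ [20], which also underlies the sharp constant in Hardy's inequality.
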